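# On the Kullback–Leibler Risk of Discrete Exponential Families, with Application to Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical models are commonly judged by their logarithmic loss on new data, and a model with $k$ parameters is expected to be learnable from $n$ observations with Kullback–Leibler risk of order $k/n$. When the parameters are unrestricted, the known lower and upper bounds for Ising models have orders $k/n$ and $k\log n/n$. We show that neither is correct in general. First, for every exponential family on a finite set with $k$ binary statistics, we construct an estimator with excess risk at most $4k(\log k+4)/n$. The bound holds for all sample sizes and all data distributions, inside or outside the model. Second, we prove that the order $k\log k/n$ is optimal for fully connected Ising models, for interaction models of any fixed higher order, and for Ising models on lattices of dimension at least two. The lower bound applies to arbitrary estimators and to correctly specified models. It comes from an explicit collection of faces of the marginal polytope.

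## 1 Introduction

The Ising model, or fully visible Boltzmann machine, is the basic model for dependent binary data. In total variation its learning rate is known. Devroye, Mehrabian and Reddad (2020) showed that on a given graph with $k$ vertices and edges in total, the minimax error from $n\ge k$ observations has order $\sqrt{k/n}$, with no restriction on the weights. Such models, however, are usually trained and evaluated by logarithmic loss, whose excess over the truth $P$ is the Kullback–Leibler divergence $\mathrm{KL}(P\|\widehat P)$. To our knowledge, the minimax rate for this loss has not been determined.

The question belongs to a broader one about exponential families. At a fixed parameter, classical asymptotics give the rate $k/(2n)$, and for the saturated multinomial model this rate is attainable uniformly (Braess and Sauer, 2004). In other discrete families the boundary is harder to handle. With positive probability the maximum likelihood estimate does not exist (see, e.g., Bogdan, Bosy and Skalski, 2019), and its extended version then has infinite loss. Finite-sample guarantees typically depend on a bound for the log-density or the parameter norm (Barron and Sheu, 1991; Dudík, Phillips and Schapire, 2007). Averaging a sequential predictor removes this dependence but costs a factor $\log n$ (Barron, 1987; Yang and Barron, 1999).

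Grünwald and Kotłowski (2011) posed the problem of passing from cumulative to individual risk without that factor. Mourtada and Gaïffas (2022) obtained bounds of order $k/n$, valid under misspecification, for particular models such as the multinomial and Gaussian ones. Le Priol, Kunstner, Scieur and Lacoste-Julien (2021) pointed out that general finite-sample bounds are missing even for the conjugate maximum a posteriori estimator.

In the first part of this article we remove the factor $\log n$ for all families on finite sets with integer statistics. If the $k$ statistics take values in $\{0,\dots,M\}$, one explicit estimator has excess risk $O(k\log(kM)/n)$ under every distribution. The main step is to predict the sufficient statistic of a whole future block of observations.

In the second part we show that the remaining logarithm is necessary for Ising models. The minimax risk has order $d^2\log d/n$ on the complete graph with $d$ vertices, and order $d\log d/n$ on the square lattice with $d$ sites, for all $n\ge k$. Thus parameter counting gives the wrong answer however large the sample is. Within minor-closed classes of graphs, it gives the right answer exactly when the treewidth is bounded.

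Section 2 treats general families. It introduces the risks, relates them to the faces of the convex support, and states the upper bound. Section 3 gives the lower bounds for Ising and higher-order models, and Section 4 discusses what remains open. Proofs are collected in the appendices.

All logarithms are natural. We write $[N]=\{1,\dots,N\}$, $H(\cdot)$ for Shannon entropy, $h(\cdot)$ for the binary entropy function, and $P^m$ for the law of $m$ independent observations from $P$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

## 2 Exponential Families with Integer Statistics

### 2.1 Settings

Let $\mathcal E$ be the family of distributions
$$
P_\theta(x)=\nu(x)\exp\{\langle\theta,T(x)\rangle-\psi(\theta)\},\qquad x\in\mathcal X,\quad\theta\in\mathbb R^k,
$$
where $\psi$ is the log-partition function. We assume that

- (A1) $\mathcal X$ is finite and $\nu$ is strictly positive;
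- (A2) $T$ takes values in $\{0,\dots,M\}^k$, for an integer $M\ge1$.

The representation need not be minimal. Hierarchical log-linear models satisfy (A2) with $M=1$.

An estimator $\widehat P$ maps $n$ independent observations to a distribution on $\mathcal X$, which need not belong to $\mathcal E$. The *minimax risk* and the *minimax excess risk* are
$$
R_n(\mathcal E)=\inf_{\widehat P}\sup_{P\in\mathcal E}\mathbb E_P\,\mathrm{KL}(P\|\widehat P),
$$
$$
\overline R_n(\mathcal E)=\inf_{\widehat P}\sup_{P}\Big\{\mathbb E_P\,\mathrm{KL}(P\|\widehat P)-\inf_\theta\mathrm{KL}(P\|P_\theta)\Big\}.
$$
In the second definition $P$ ranges over all distributions on $\mathcal X$, so $R_n\le\overline R_n$. The order of the arguments of the divergence matters: ours penalizes an estimator for giving little mass to a state that does occur. By convexity, randomization does not reduce either risk.

#### 2.1.1 Basics of Sequential Prediction

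Let $Q$ be a strictly positive distribution on $\mathcal X^m$, and let $Q_i$ be the conditional law of its $i$-th coordinate given the preceding ones. For $Y_1,\dots,Y_m$ drawn independently from $P$, the *progressive mixture* is
$$
\widehat P_Q=\frac1m\sum_{i=1}^m Q_i(\,\cdot\mid Y_1,\dots,Y_{i-1}).
$$
It uses only $m-1$ observations. Convexity and the chain rule give the standard inequality (Barron, 1987)
$$
\mathbb E\,\mathrm{KL}(P\|\widehat P_Q)\le\frac1m\mathrm{KL}(P^m\|Q).\tag{1}
$$
The sum $\sum_iT(Y_i)$ has at most $(mM+1)^k$ possible values. Giving them equal probability under $Q$ leads to the familiar excess risk bound $k\log(mM+1)/m$.

### 2.2 The Minimax Risk and the Faces of the Convex Support

Let $\mathrm K$ be the convex hull of $T(\mathcal X)$, and let $\overline{\mathcal E}$ be the closure of $\mathcal E$. We use the following description of limits along normal directions (Rinaldo, Fienberg and Zhou, 2009; see also Csiszár and Matúš, 2005). Under (A1) it can be read off from the formula for $P_\theta$.

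**Lemma 2.1.** *Let $v$ lie in the relative interior of the normal cone of a face $F$ of $\mathrm K$, so that $F$ is the set of maximizers of $\langle v,\cdot\rangle$ on $\mathrm K$. Then, for every $\eta\in\mathbb R^k$,*
$$
P_{\eta+\rho v}\longrightarrow P_\eta(\,\cdot\mid T\in F)\qquad\text{as }\rho\to\infty .
$$

These limits can be used to place one estimation problem inside another. We say that $\mathcal E$ *simulates* a set $\mathcal S$ of distributions on a finite set $\mathcal X'$ if some injection $\iota:\mathcal X'\to\mathcal X$ carries every member of $\mathcal S$ into $\overline{\mathcal E}$. Simulation is transitive, since taking the image of a distribution is continuous.

**Lemma 2.2.** *If $\mathcal E$ simulates $\mathcal S$, then $R_n(\mathcal E)\ge R_n(\mathcal S)$.*

**Example 2.3.** Let $\mathcal X=\{0,\dots,L\}$ and $T(t)=(\mathbf 1\{t\ge1\},t,t^2)$. For $\tau\in[L]$, the function $-(t-\tau)^2\mathbf 1\{t\ge1\}$ is linear in $T(t)$ and is maximal exactly on $\{0,\tau\}$. Hence $\overline{\mathcal E}$ contains the distribution with mass $1/(2n)$ at $\tau$ and the rest at $0$.

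Choose $\tau$ uniformly. With probability at least $1/2$ the sample consists of zeros and reveals nothing about $\tau$. Predicting the rare state then costs at least $\log L$ on average, so $R_n\ge(\log L)/(4n)$. In particular, $nR_n$ cannot be bounded in terms of $k$ alone.

This example relies on statistics with a large range. Section 3 produces the same effect with pairwise interactions among binary variables.

### 2.3 Main Result

Set $m=\lceil n/4\rceil$ and $\lambda=kM^2$. Since $4m-3\le n$, we can take three disjoint subsamples of sizes $m$, $2(m-1)$ and $m-1$.

Let $S_0$ be the sum of $T$ over the first subsample. Split the second into pairs $(X_i,X_i')$, and put
$$
\xi_i=T(X_i)-T(X_i'),\qquad\widehat\Gamma=\lambda I+\sum_{i=1}^{m-1}\xi_i\xi_i^\top .
$$
Our prediction for the sufficient statistic of $m$ new observations is the discrete Gaussian distribution
$$
\mu(s)=\frac1Z\exp\Big\{-\frac12(s-S_0)^\top\widehat\Gamma^{-1}(s-S_0)\Big\},\qquad s\in\mathbb Z^k.\tag{2}
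$$
For $y\in\mathcal X^m$, write $s(y)=\sum_iT(y_i)$ and $\nu_m(s)=\sum_{y:\,s(y)=s}\prod_i\nu(y_i)$. Define
$$
Q(y)\ \propto\ \mu(s(y))\,\frac{\prod_i\nu(y_i)}{\nu_m(s(y))}.\tag{3}
$$
The estimator $\widehat P$ is the progressive mixture of $Q$, evaluated on the third subsample.

**Theorem 2.4.** *Assume (A1) and (A2). For every $n\ge1$ and every distribution $P$ on $\mathcal X$,*
$$
\mathbb E_P\,\mathrm{KL}(P\|\widehat P)\le\inf_\theta\mathrm{KL}(P\|P_\theta)+\frac{4k\,(\log(kM)+4)}{n}.
$$

**Remarks.**

1. The bound does not involve $|\mathcal X|$, the base measure, the parameter norm or the conditioning of the Fisher information.
2. Let $S$ be the sufficient statistic of $m$ new observations. The regret of (3) against any $P_\theta^m$ is at most $\mathrm{KL}(\mathrm{Law}(S)\|\mu)$. The cross-entropy and the entropy in this divergence may each grow like $k\log n$. Both are governed by the same log-determinant, which cancels.

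Example 2.3 and Theorem 3.1 below show that the dependence on all of $k$, $M$ and $n$ is optimal.

**Corollary 2.5.** *For all sufficiently large $k$, all $M\ge1$ and all $n\ge k$,*
$$
\sup_{\mathcal E}R_n(\mathcal E)\asymp\sup_{\mathcal E}\overline R_n(\mathcal E)\asymp\frac{k\log(kM)}{n},
$$
*where the suprema range over families satisfying (A1) and (A2), and the constants are absolute.*

### 2.4 Computational Considerations

The quantities $S_0$ and $\widehat\Gamma$ are easy to compute, and the estimator does not require the maximum likelihood estimate to exist. Evaluating (3) and its conditionals, on the other hand, involves counting samples with a prescribed sufficient statistic. Theorem 2.4 is a statement about sample size, and we make no claim of computational efficiency.

## 3 Application to Ising Models

### 3.1 Introduction to Ising Models

For a graph $G=(V,E)$, the Ising model $\mathcal I_G$ consists of the distributions on $\{0,1\}^V$ proportional to
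$$
\exp\Big\{\sum_{v\in V}\theta_vx_v+\sum_{uv\in E}\theta_{uv}x_ux_v\Big\}.
$$
It has $k=|V|+|E|$ parameters. Coding the spins by $\pm1$ gives the same family.

More generally, let $\mathcal I_{d,q}$ be the family on $\{0,1\}^d$ whose log-densities are polynomials of degree at most $q$. It has $k=\sum_{j=1}^q\binom dj$ parameters, and $\mathcal I_{d,2}$ is the Ising model on the complete graph. All these families satisfy (A2) with $M=1$.

**Theorem 3.1.** *For each $q\ge2$ there are positive constants $c_q$, $C_q$ and $d_q$ such that, for all $d\ge d_q$ and $n\ge d^{\,q-3/4}$,*
$$
c_q\frac{k\log k}{n}\le R_n(\mathcal I_{d,q})\le\overline R_n(\mathcal I_{d,q})\le\frac{4k(\log k+4)}{n}.
$$
*The lower bound remains valid for the subfamily with $\|\theta\|_\infty\le d^{C_q}\log n$.*

For large $d$, the range of sample sizes includes every $n\ge k$. Since $R_n$ is nonincreasing in $n$, the number of observations needed for risk $\varepsilon$ has order $d^q\log d/\varepsilon$, uniformly in $\varepsilon\in(0,1]$.

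### 3.2 A Family of Hard Examples

We would like to run about $d^2$ copies of Example 2.3 on $d$ spins. A state will carry an *address* $(g,t)$, made of a group $g$ and a level $t$. It will also carry output spins $y_l$, with $y_l=1$ exactly when $t$ equals an unknown level $\tau_{gl}$.

To impose this rule with pairwise interactions, each output spin needs linear access to the numbers $t\,\mathbf 1\{g=g'\}$, for all groups $g'$. Writing them in binary would use logarithmically many spins per group and destroy the gain. The next lemma uses a constant number of spins per group.

**Lemma 3.2.** *Let $r$ be sufficiently large, $N=2^r$ and $L=2^{\lfloor r/4\rfloor}$. There exist*

- *a set $\mathcal G$ with $3N/4\le|\mathcal G|\le N$,*
- *thresholds $\kappa_f(g)\in\{0,\dots,L\}$ for $f\in[2N]$ and $g\in\mathcal G$,*
- *linear forms $\Lambda_g$ on $\mathbb R^{2N}$, for $g\in\mathcal G$, with coefficients in $[-1,1]$,*

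*such that the binary vectors $u(g,t)=\big(\mathbf 1\{t>\kappa_f(g)\}\big)_{f\in[2N]}$ satisfy*
$$
\Lambda_{g'}\big(u(g,t)\big)=t\,\mathbf 1\{g=g'\},\qquad g,g'\in\mathcal G,\quad t\in\{0,\dots,L\}.\tag{4}
$$

The lemma is related to the coin-weighing constructions of Lindström (1965) and Cantor and Mills (1966), and to the Fourier approach of Bshouty (2009). The fact that one weight can store logarithmically many bits also underlies the superlinear VC dimension of threshold networks (Maass, 1994). The additional difficulty here is that every spin is observed, so auxiliary spins must not disclose the stored information. This is why the vectors $u(g,t)$ do not depend on $\tau$.

To treat every order $q$ at once, let $J=\mathcal G\times[N]^{q-2}$. An address is a pair $\alpha=(j,t)$, with $j=(g,i)\in J$ and $t\in\{0,\dots,L\}$. We encode it by $q$ blocks of spins $a,b,e^1,\dots,e^{q-2}$, each containing exactly one $1$. The blocks indicate $g,t,i_1,\dots,i_{q-2}$, respectively.

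For $\tau\in[L]^{J\times[N]}$, let $x_\tau(\alpha)$ be the state formed by these blocks, the vector $u(g,t)$, and the outputs
$$
y_l=\mathbf 1\{\tau_{jl}=t\},\qquad l\in[N].
$$
This uses at most $(q+3)N$ spins. Any remaining spins are set to zero.

**Lemma 3.3.** *Suppose $d\ge(q+3)N$. For every $\tau$ there is a polynomial $\Phi_\tau$ of degree at most $q$ that vanishes at all the states $x_\tau(\alpha)$ and is at most $-1/2$ elsewhere on $\{0,1\}^d$. Its coefficients are bounded by a power of $d$ depending only on $q$.*

Thus, for each $\tau$, these states are the vertices of a face of the marginal polytope.

Now suppose that $n\ge|J|L$. Let $\pi$ give mass $1/(2n)$ to each address with $t\ge1$, and divide the remaining mass equally among the addresses with $t=0$. Write $P_\tau$ for the law of $x_\tau(\alpha)$ when $\alpha\sim\pi$.

**Lemma 3.4.** *Every $P_\tau$ lies in the closure of $\mathcal I_{d,q}$. If $\tau$ is uniformly distributed, then every estimator based on $n$ observations satisfies*
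$$
\mathbb E_\tau\mathbb E_{P_\tau}\mathrm{KL}(P_\tau\|\widehat P)\ge\frac{|J|N}{4n}\log\frac L2 .
$$

Theorem 3.1 follows by taking $N$ of order $d$.

### 3.3 Sparse Graphs

The logarithmic factor does not depend on the graph being dense.

**Corollary 3.5.** *Let $G$ have $k$ vertices and edges in total. For all sufficiently large $k$ and all $n\ge k$,*
$$
R_n(\mathcal I_G)\asymp\overline R_n(\mathcal I_G)\asymp\frac{k\log k}{n}
$$
*in each of the following cases:*

1. *$G$ has a complete minor on at least $\gamma\sqrt k$ vertices, for a fixed $\gamma>0$;*
2. *$G$ is the nearest-neighbor lattice on $[\ell]^D$, for a fixed $D\ge2$.*

*The constants depend only on $\gamma$ or $D$.*

Random regular graphs of any fixed degree at least three fall under the first case with high probability (Fountoulakis, Kühn and Osthus, 2009). The second case leads to a dichotomy.

**Corollary 3.6.** *For a minor-closed class $\mathcal C$ of graphs, the following are equivalent:*

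1. *there is a constant $C$ with $R_n(\mathcal I_G)\le C(|V|+|E|)/n$ for all $G\in\mathcal C$ and all $n$;*
2. *the graphs in $\mathcal C$ have bounded treewidth.*

## 4 Discussion

We have determined, up to constants, the worst-case minimax risk of exponential families with bounded integer statistics. We have also determined the risk of Ising models on complete graphs and lattices, and of interaction models of fixed order. In all these cases misspecification does not change the rate.

The extra factor $\log k$ comes from the many faces of the marginal polytope that remain compatible with a sample. In our construction the unobserved states have total mass of order $k/n$ or less, so they matter little in total variation. Logarithmic loss also charges for the uncertainty about which states they are.

Several questions remain. For an arbitrary graph, Theorem 2.4, together with Pinsker's inequality and the lower bound of Devroye, Mehrabian and Reddad (2020), places the risk between orders $k/n$ and $k\log k/n$ for $n\ge k$. We do not have a graph parameter that determines it in every case. We have not determined the rate for $n<d^{q-3/4}$, where the risk diverges with $d$. Finally, our constructions use external fields and strong interactions of both signs, and they do not settle the ferromagnetic case.

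## Appendix A: Proofs

**Proof of Lemma 2.2.** For a fixed estimator, the risk at $P$ is
$$
\sum_{x\in\mathcal X^n}P^n(x)\,\mathrm{KL}(P\|\widehat P(x)),
$$
with the convention $0\cdot\infty=0$. Each term is lower semicontinuous in $P$. The supremum of the risk over $\mathcal E$ therefore equals its supremum over $\overline{\mathcal E}$.

Given data from $P\in\mathcal S$, apply $\iota$ to each observation and run an estimator for $\mathcal E$. Map its output back to $\mathcal X'$ by a left inverse of $\iota$. By the data processing inequality, the resulting risk at $P$ is at most the risk of the original estimator at the image of $P$. ∎

**Proof of Theorem 2.4.** Let $Y\sim P^m$ be independent of the first two subsamples, and let $S=s(Y)$.

We first condition on these two subsamples. The right side of (3) has total mass at most one, so normalizing can only increase it. For any $\theta$, let $\mu_\theta$ be the law of $s(Y)$ under $P_\theta^m$. Sufficiency gives
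$$
P_\theta^m(y)=\mu_\theta(s(y))\,\frac{\prod_i\nu(y_i)}{\nu_m(s(y))},
\qquad\text{and hence}\qquad
\frac{P_\theta^m(y)}{Q(y)}\le\frac{\mu_\theta(s(y))}{\mu(s(y))}.
$$
By Gibbs' inequality, $\mathbb E\log\mu_\theta(S)\le-H(S)$. Consequently,
$$
\begin{aligned}
\mathrm{KL}(P^m\|Q)&=m\,\mathrm{KL}(P\|P_\theta)+\mathbb E\log\frac{P_\theta^m(Y)}{Q(Y)}\\
&\le m\,\mathrm{KL}(P\|P_\theta)+\mathbb E[-\log\mu(S)]-H(S).
\end{aligned}\tag{5}
$$

Now average over the first two subsamples. Put $W=2\,\mathrm{Cov}_P(T)$ and $\Gamma=\lambda I+mW$. Lemmas B.1 and B.2 give
$$
\mathbb E[-\log\mu(S)]\le\tfrac12\log\det\Gamma+2k,
\qquad
H(S)\ge\tfrac12\log\det\Gamma-k\log(kM)-2k.
$$
Substituting into (5) and applying (1), we obtain
$$
\mathbb E\,\mathrm{KL}(P\|\widehat P)\le\mathrm{KL}(P\|P_\theta)+\frac{k(\log(kM)+4)}{m}.
$$
The claim follows because $\theta$ is arbitrary and $m\ge n/4$. ∎

**Proof of Lemma 3.2.** Write $|g|$ for the Hamming weight of $g\in\mathbb F_2^r$, and let $\chi_g(z)=(-1)^{g\cdot z}$. Take
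$$
\mathcal G=\{g\in\mathbb F_2^r:\ r/2-\sqrt r\le|g|\le r/2+\sqrt r\}.
$$
Chebyshev's inequality gives $|\mathcal G|\ge3N/4$.

Let $s=\lfloor r/4\rfloor$. For each $g\in\mathcal G$ we construct an $s$-dimensional subspace $C_g$, consisting of vectors supported inside the support of $g$, whose nonzero members have weight greater than $2\sqrt r$. Start from the zero subspace. While the dimension is less than $s$, the number of vectors within distance $2\sqrt r$ of the subspace is at most
$$
2^s(r+1)^{2\sqrt r}<2^{r/2-\sqrt r}\le2^{|g|},
$$
for $r$ large. Some vector supported inside $g$ is therefore farther away. Adjoining it preserves the weight condition.

If $w\in C_g$ is nonzero, then $|g+w|=|g|-|w|<r/2-\sqrt r$. Hence
$$
(g+C_g)\cap\mathcal G=\{g\}.\tag{6}
$$

Fix a basis $w_1,\dots,w_s$ of $C_g$. Let $\beta_g(z)\in\{0,\dots,L-1\}$ be the integer with binary digits $w_1\cdot z,\dots,w_s\cdot z$. Each value is taken by exactly $N/L$ points $z\in\mathbb F_2^r$. Identify $[2N]$ with $\mathbb F_2^r\times\{+1,-1\}$, and define
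$$
\kappa_{(z,\sigma)}(g)=\begin{cases}\beta_g(z)&\text{if }\chi_g(z)=\sigma,\\ L&\text{otherwise,}\end{cases}
\qquad
\Lambda_{g'}(u)=\frac LN\sum_z\chi_{g'}(z)\big(u_{(z,+1)}-u_{(z,-1)}\big).
$$
Then
$$
\Lambda_{g'}(u(g,t))=\frac LN\sum_z\chi_{g+g'}(z)\,\mathbf 1\{\beta_g(z)<t\}.
$$
For $g'=g$ this equals $t$. In general, the indicator is a linear combination of the characters $\chi_w$ with $w\in C_g$. The sum therefore vanishes unless $g+g'\in C_g$, which by (6) forces $g'=g$. This proves (4). ∎

**Proof of Lemma 3.3.** Call a state *valid* if each address block contains exactly one $1$ and all unused spins are zero. A valid state has an address, while its vectors $u$ and $y$ are arbitrary.

For $i\in[N]^{q-2}$ let $E_i=e^1_{i_1}\cdots e^{q-2}_{i_{q-2}}$, with $E_i=1$ when $q=2$. For $\alpha=((g,i),t)$ let $I_\alpha=E_ia_gb_t$. This monomial has degree $q$, and on valid states it is the indicator of the address $\alpha$. Define
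$$
A_f=\sum_{t=0}^Lt\,b_t-\sum_{g\in\mathcal G}\kappa_f(g)\,a_g-\frac12,
$$
$$
F_l=\frac12-\sum_{t=0}^Lt^2b_t+\sum_{j=(g,i)\in J}E_i\big(2\tau_{jl}\Lambda_g(u)-\tau_{jl}^2a_g\big).
$$
These polynomials have degree at most $q-1$ and do not involve $y$. Moreover, $A_f$ does not involve $u$.

Consider a valid state with address $(j,t)$, where $j=(g,i)$. Then $A_f=t-\kappa_f(g)-1/2$. This has absolute value at least $1/2$, and it is positive exactly when $u_f(g,t)=1$. If in addition $u=u(g,t)$, then (4) gives
$$
F_l=\tfrac12-(t-\tau_{jl})^2.
$$
This too has absolute value at least $1/2$, and it is positive exactly when $\tau_{jl}=t$.

Let $B$ be the maximum of $|\sum_ly_lF_l|$ over $\{0,1\}^d$, and put
$$
\Psi=\sum_ly_lF_l+(4B+1)\sum_fu_fA_f .
$$
Compare $x_\tau(\alpha)$ with any other valid state having the same address.

- If their vectors $u$ differ, the second term of $\Psi$ is smaller at the other state by at least $2B+1/2$, while the first is larger by at most $2B$.
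- If only their vectors $y$ differ, the first term is smaller at the other state by at least $1/2$, and the second is unchanged.

It follows that
$$
\Psi'=\Psi-\sum_\alpha\Psi(x_\tau(\alpha))\,I_\alpha
$$
vanishes at every $x_\tau(\alpha)$ and is at most $-1/2$ at all other valid states.

Finally, let $\Pi$ be the sum over the address blocks of $(\text{block sum}-1)^2$, plus the sum of the unused spins. This quadratic polynomial is zero on valid states and at least one elsewhere. The polynomial
$$
\Phi_\tau=\Psi'-\big(1+\max|\Psi'|\big)\Pi
$$
has degree at most $q$ and takes the required values.

Each of the finitely many steps above combines polynomially many terms with polynomially bounded coefficients. This gives the coefficient bound, which is preserved when $\Phi_\tau$ is reduced to multilinear form. ∎

**Proof of Lemma 3.4.** Consider the members of $\mathcal I_{d,q}$ given by
$$
P_{\tau,\rho}(x)\ \propto\ \exp\Big\{\rho\,\Phi_\tau(x)+\sum_\alpha I_\alpha(x)\log\pi_\alpha\Big\}.\tag{7}
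$$
By Lemmas 2.1 and 3.3, they converge to $P_\tau$ as $\rho\to\infty$.

For the risk bound we may assume that the average risk is finite. Write $\widehat P(\alpha)$ for the mass of the valid states with address $\alpha$, and $y_\tau(\alpha)$ for the output vector of $x_\tau(\alpha)$. Since $\sum_\alpha\widehat P(\alpha)\le1$,
$$
\begin{aligned}
\mathrm{KL}(P_\tau\|\widehat P)&=\sum_\alpha\pi_\alpha\log\frac{\pi_\alpha}{\widehat P(\alpha)}+\sum_\alpha\pi_\alpha\log\frac1{\widehat P(x_\tau(\alpha)\mid\alpha)}\\
&\ge\frac1{2n}\sum_{j\in J}\sum_{t=1}^L\log\frac1{\widehat P\big(y=y_\tau(j,t)\mid(j,t)\big)}.
\end{aligned}\tag{8}
$$

Fix $j$. Let $U\subseteq[L]$ be the set of levels $t$ for which the address $(j,t)$ is absent from the sample. The sampled addresses are independent of $\tau$, and
$$
\mathbb E|U|=L\Big(1-\frac1{2n}\Big)^n\ge\frac L2.
$$

The sample reveals $\tau_{jl}$ when $\tau_{jl}\notin U$. Otherwise it reveals only that $\tau_{jl}\in U$. Let $N'$ be the number of indices $l$ of the second kind, so that $\mathbb E[N'\mid U]=N|U|/L$. Given the sample, these $N'$ entries of $\tau$ are independent and uniform on $U$.

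For $t\in U$, the posterior entropy of $y_\tau(j,t)$ is therefore
$$
N'\,h(1/|U|)\ge\frac{N'\log|U|}{|U|}.
$$
By Gibbs' inequality, this entropy bounds from below the posterior expectation of the corresponding logarithm in (8). Summing over $t\in U$, the expected value of the inner sum in (8) is at least
$$
\frac NL\,\mathbb E\big[|U|\log|U|\big]\ge\frac N2\log\frac L2.
$$
Here $0\log0=0$, and we used Jensen's inequality together with the monotonicity of $v\log v$ for $v\ge1$. Summing over $j$ completes the proof. ∎

**Proof of Theorem 3.1.** The upper bound is Theorem 2.4.

For the lower bound, let $N$ be the largest power of two with $(q+3)N\le d$. Then
$$
N>\frac d{2(q+3)},\qquad|J|\ge\frac34N^{q-1},\qquad\frac12N^{1/4}<L\le N^{1/4},\qquad|J|L\le d^{q-3/4}\le n.
$$
Lemmas 2.2 and 3.4 give
$$
R_n(\mathcal I_{d,q})\ge\frac{3N^q}{16n}\log\frac{N^{1/4}}4.
$$
For large $d$, the right side is at least a constant multiple of $k\log k/n$.

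For the statement about bounded parameters, take $\rho=2d\log2+6\log n$ in (7). Every $\pi_\alpha$ is at least $1/(2n)$, so the parameters of $P_{\tau,\rho}$ are bounded by $d^{C_q}\log n$.

The unnormalized mass in (7) equals one on the states $x_\tau(\alpha)$, and it is at most $2^de^{-\rho/2}=n^{-3}$ on their complement. Thus $P_{\tau,\rho}=(1-\delta)P_\tau+\delta P'$, where $\delta\le n^{-3}$ and the two components have disjoint supports. For every distribution $\widehat P$,
$$
\mathrm{KL}(P_{\tau,\rho}\|\widehat P)\ge(1-\delta)\,\mathrm{KL}(P_\tau\|\widehat P)-h(\delta).
$$
Also, $P_{\tau,\rho}^n\ge(1-\delta)^nP_\tau^n$ pointwise. Therefore
$$
\mathbb E_{P_{\tau,\rho}}\mathrm{KL}(P_{\tau,\rho}\|\widehat P)\ge(1-\delta)^{n+1}\,\mathbb E_{P_\tau}\mathrm{KL}(P_\tau\|\widehat P)-h(\delta).
$$
For large $d$ we have $(1-\delta)^{n+1}\ge1/2$ and $h(\delta)\le1/n$. Averaging over $\tau$ and decreasing $c_q$ proves the claim. ∎

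**Proof of Corollary 2.5.** Theorem 2.4 gives the upper bound.

Take the largest $d$ with $d(d+1)/2\le k$, and pad the statistics of $\mathcal I_{d,2}$ with zeros. Theorem 3.1 then gives a lower bound of order $k\log k/n$. This suffices when $M<4$.

For $M\ge4$, set $p=\lfloor k/3\rfloor$ and $L=\lfloor\sqrt M\rfloor$. On $\mathcal X=\{0\}\cup([p]\times[L])$, let $T(0)=0$, and let $T(j,t)$ equal $(1,t,t^2)$ in the $j$-th block of three coordinates and zero elsewhere.

For $\tau\in[L]^p$, consider the function equal to $0$ at the state $0$ and to $-(t-\tau_j)^2$ at $(j,t)$. It is linear in $T$, as are the indicators of the groups $j$. By Lemma 2.1, $\overline{\mathcal E}$ contains the distribution with mass $1/(2n)$ at each $(j,\tau_j)$ and the rest at $0$.

Choose $\tau$ uniformly. Each group is absent from the sample with probability at least $1/2$, and in that event $\tau_j$ remains uniform. Decomposing the divergence by groups, as in (8), gives $R_n\ge p\log L/(4n)$. The larger of the two lower bounds has order $k\log(kM)/n$. ∎

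**Proof of Corollary 3.5.** Only the lower bounds need proof. The two embeddings below are of a standard kind; see Choi (2008) and De las Cuevas and Cubitt (2016).

*Part 1.* Let $G'$ be a minor of $G$, represented by disjoint connected branch sets. Consider the sum of $(x_u-x_v)^2$ over the edges inside the branch sets, plus the sum of the spins outside them. Its negative is an Ising log-density on $G$, up to a constant. It vanishes exactly when each branch set is constant and all other spins are zero.

Every field and interaction of $G'$ can be placed on a corresponding vertex or edge of $G$. By Lemma 2.1, $\mathcal I_G$ simulates $\mathcal I_{G'}$. If $G'$ is complete on $p\ge\gamma\sqrt k$ vertices, then $n\ge k\ge\binom p2\ge p^{5/4}$ for large $k$. Lemma 2.2 and Theorem 3.1 give the result.

*Part 2.* We begin with $D=2$. In a unit square, place terminals $\mathsf W,\mathsf N,\mathsf E,\mathsf S$ at the midpoints of the sides and a vertex $c$ at the center. Join consecutive terminals, and join $c$ to all four. Inside each of the four resulting triangles $\{u,v,c\}$, add a vertex $w$ adjacent to its corners. Impose the penalty
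$$
(x_u+x_v+x_c-2x_w)^2
$$
for each triangle. It involves only edges of this planar graph. It vanishes exactly when $x_c=x_u\oplus x_v$ and $x_w=(x_u+x_v+x_c)/2$.

The four penalties can therefore all be made zero exactly when $x_{\mathsf W}=x_{\mathsf E}$ and $x_{\mathsf N}=x_{\mathsf S}$. The interior spins are then uniquely determined.

Tile a $p\times p$ square with this graph, identifying terminals on shared sides. The states of zero total penalty correspond bijectively to choices of $p$ row bits and $p$ column bits. The edge $\mathsf{WN}$ of cell $(i,j)$ joins row bit $i$ to column bit $j$. By Lemma 2.1, the Ising model on the tiled graph simulates the one on $K_{p,p}$. Contracting a perfect matching shows that it also simulates the one on $K_p$.

The tiled graph has a periodic planar drawing. Replace its vertices by small disjoint squares and its edges by thin disjoint corridors, and intersect with a sufficiently fine square grid. This exhibits it as a minor of the grid, with a mesh that is independent of $p$ by periodicity. Hence the Ising model on $[\ell]^2$ simulates $\mathcal I_{p,2}$ for some $p\asymp\ell$, which proves the case $D=2$.

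For $D>2$, deleting edges leaves $\ell^{D-2}$ disjoint square lattices. The model therefore simulates all products of $\ell^{D-2}$ distributions of the form $P_\tau$, each built for $\mathcal I_{p,2}$. Give the factors independent uniform priors. The smallest average risk under a prior on $\tau$ is
$$
H(X_{n+1}\mid X_1,\dots,X_n)-H(X_{n+1}\mid\tau),
$$
and this quantity is additive over independent factors. Lemma 3.4 now gives a lower bound of order $\ell^{D-2}\cdot\ell^2\log\ell/n\asymp k\log k/n$. ∎

**Proof of Corollary 3.6.** A minor-closed class of unbounded treewidth contains every square grid (Robertson and Seymour, 1986). By Corollary 3.5, statement 1 then fails.

Conversely, suppose that $G$ has treewidth $w$. Each $P\in\mathcal I_G$ is Markov with respect to a fixed chordal supergraph whose cliques have at most $w+1$ vertices. It therefore factorizes along a fixed ordering in which every vertex has at most $w$ parents.

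Estimate each conditional Bernoulli distribution by the add-one rule. With $v$ observations, the inequality $\mathrm{KL}\le\chi^2$ shows that this rule has risk at most $1/(v+1)$. A parent configuration of probability $p$ is observed $v\sim\mathrm{Bin}(n,p)$ times, so it contributes at most
$$
p\,\mathbb E\frac1{v+1}\le\frac1{n+1}
$$
to the total risk. Summing over vertices and parent configurations gives $R_n(\mathcal I_G)\le2^w|V|/(n+1)$. ∎

## Appendix B: Two Estimates for Sums of Lattice Vectors

Throughout this appendix, $S$ is a sum of $m$ independent copies of $T(X)$ with $X\sim P$, and it is independent of $S_0$ and $\widehat\Gamma$. We write $\xi=T(X)-T(X')$ for independent $X,X'\sim P$. Thus
$$
W=\mathbb E\,\xi\xi^\top,\qquad\|\xi\|_\infty\le M,\qquad\|\xi\|_2^2\le\lambda=kM^2,\qquad\Gamma=\lambda I+mW.
$$

**Lemma B.1.** *The distribution (2) satisfies $\mathbb E[-\log\mu(S)]\le\frac12\log\det\Gamma+2k$.*

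**Proof.** We first bound the normalizing constant $Z$. Let $U$ be uniform on $[-\frac12,\frac12]^k$. For $s\in\mathbb Z^k$, Jensen's inequality gives
$$
\mathbb E_U\exp\Big\{-\tfrac12(s+U)^\top\widehat\Gamma^{-1}(s+U)\Big\}\ge\exp\Big\{-\tfrac12s^\top\widehat\Gamma^{-1}s-\tfrac1{24}\operatorname{tr}\widehat\Gamma^{-1}\Big\}.
$$
Summed over $s$, the left side is a Gaussian integral. Since $S_0\in\mathbb Z^k$ and $\operatorname{tr}\widehat\Gamma^{-1}\le k/\lambda\le1$,
$$
Z\le e^{1/24}(2\pi)^{k/2}(\det\widehat\Gamma)^{1/2}.
$$
The log-determinant is concave and increasing, and $\mathbb E\widehat\Gamma\preceq\Gamma$. Therefore
$$
\mathbb E\log Z\le\tfrac12\log\det\Gamma+k.\tag{9}
$$

For the quadratic term we use a leave-one-out argument, as in Mourtada and Rosasco (2022). The vector $S-S_0$ is independent of $\widehat\Gamma$, with mean zero and covariance $mW$. Let $\xi_m$ be a further independent copy of $\xi$, and put $A=\xi_m^\top\widehat\Gamma^{-1}\xi_m$. Then $0\le A\le1$ and
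$$
\mathbb E\,(S-S_0)^\top\widehat\Gamma^{-1}(S-S_0)=m\,\mathbb EA.
$$
Let $\Sigma=\sum_{i=1}^m\xi_i\xi_i^\top$. By the Sherman–Morrison formula,
$$
\xi_m^\top(\lambda I+\Sigma)^{-1}\xi_m=\frac A{1+A}\ge\frac A2.
$$
The vectors $\xi_1,\dots,\xi_m$ are exchangeable, so
$$
\frac m2\,\mathbb EA\le\mathbb E\operatorname{tr}\big[(\lambda I+\Sigma)^{-1}\Sigma\big]\le k.
$$
Adding this to (9) proves the lemma. ∎

**Lemma B.2.** *We have $H(S)\ge\frac12\log\det\Gamma-k\log(kM)-2k$.*

**Proof.** We bound the largest atom of $S$ by the smoothing method of Esseen (1966). Let $b=kM$ and $\Omega=[-1/b,1/b]^k$. The function
$$
w(t)=\prod_{i=1}^kb\,(1-b|t_i|)_+
$$
is a probability density supported on $\Omega$ and bounded by $b^k$. Its characteristic function $\widehat w$ is nonnegative, and $\widehat w(0)=1$. If $\varphi$ is the characteristic function of $T(X)$, then for every $s$,
$$
\mathbb P(S=s)\le\mathbb E\,\widehat w(S-s)=\int w(t)\,\varphi(t)^me^{-\mathrm i\langle t,s\rangle}\,dt\le b^k\int_\Omega|\varphi(t)|^m\,dt.
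$$

For $t\in\Omega$ we have $|\langle t,\xi\rangle|\le1$ and $\lambda\|t\|_2^2\le1$. Since $\cos v\le1-v^2/3$ for $|v|\le1$,
$$
|\varphi(t)|^2=\mathbb E\cos\langle t,\xi\rangle\le1-\tfrac13t^\top Wt.
$$
It follows that, on $\Omega$,
$$
|\varphi(t)|^m\le\exp\{-m\,t^\top Wt/6\}\le e^{1/6}\exp\{-t^\top\Gamma t/6\}.
$$
Extending the integral to $\mathbb R^k$ yields
$$
\max_s\mathbb P(S=s)\le e^{1/6}(6\pi)^{k/2}(kM)^k(\det\Gamma)^{-1/2}\le e^{2k}(kM)^k(\det\Gamma)^{-1/2}.
$$
The lemma follows from $H(S)\ge-\log\max_s\mathbb P(S=s)$. ∎
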